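\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{corollary}[teo]{Corollary}
\newtheorem{lemma}[teo]{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\ran}{range}

\title{A two-sided ergodic theorem for gossip relative localization in sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gossip algorithm of Ravazzi, Frasca, Tempo and Ishii for relative localization, the least-squares solution is recovered by averaging oscillating estimates over time. We determine which averages recover it, and how fast. Consider a connected network with independent uniform edge activations and inconsistent measurements, and any bounded deterministic array of weights in which the weight of each fixed time tends to zero. At every node, with the global or the local clock, the almost sure upper limit of the weighted error is bounded above \emph{and below} by constant multiples of the upper limit that the same weights produce on fair coin tosses. The constants depend on the problem but not on the weights. This gives a necessary and sufficient condition for convergence along a sequence of sampling times in which each time has zero frequency. It also shows that the algorithm's own average has the best almost sure order among all deterministic averages of $k$ samples with weights $O(k^{-1/2})$. The proof rests on a two-sided convex comparison for bounded random affine dynamics that contract in the mean.
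\end{abstract}

\section{Introduction}

In relative localization, each node of a network has to estimate a scalar attached to it, and the only data are noisy differences between the scalars of adjacent nodes. The natural estimate is the least-squares one. A simple distributed way to compute it was introduced in~\cite{ECC}: at each step a random pair of neighbors corrects its two estimates, so as to reduce their disagreement with the measurement. When the measurements are inconsistent, these corrections never die out, and each node smooths its own trajectory by a time-average.

Ravazzi, Frasca, Tempo and Ishii~\cite{RFTI} showed that this smoothing works almost surely. Their main theorem asserts that the mean of the states $x(n_1),\dots,x(n_k)$ tends to the least-squares solution $x^\star$. It is stated for any sequence of nonnegative integers. Some restriction is needed, as constant sequences show, and the proof indeed refers to subsequences. The theorem gives no rate, and it does not cover unequal weights or averages that discard old samples. In this paper we give one estimate, sharp up to constants, for all these forms of averaging.

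\subsection{State of the art}
The ergodic theorem of~\cite{RFTI} was extended in~\cite{RFTI2} to other affine network dynamics and to sampling times selected by i.i.d.\ trials. The update is a relaxed randomized Kaczmarz step, and hence also an instance of linear stochastic approximation. In those settings, uniform averages over an interval satisfy mean-square bounds~\cite{EGW} and, for suitable step sizes, high-probability bounds~\cite{DMNS}. An iterated-logarithm upper bound for the plain average follows from general limit theory for dependent sequences~\cite{Wu}. These results concern particular averages and do not characterize the averages that converge. Different localization algorithms, with additional states, converge exponentially~\cite{FZ,CCST}; our lower bounds concern only the dynamics of~\cite{ECC,RFTI}.

For independent fair signs the question is classical. A summation method that averages them to zero almost surely is said to have the \emph{Borel property}~\cite{Hill,Weber}. Thresholds for weighted means and for sliding windows go back to~\cite{Tsu} and~\cite{ER}, and expected suprema of weighted sums of signs are described, up to universal constants, in~\cite{BL}. Particular summation methods have also been studied for mixing sequences~\cite{Kiesel}.

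The work closest to our method is that of Pisier~\cite{Pisier}, who shows that bounded martingale differences are dominated by independent signs. Our upper bound uses his observation. The same paper, sharpening an example of Bourgain and Lewko~\cite{BoLe}, shows that the reverse domination can fail even for bounded orthonormal martingale differences. A lower bound therefore cannot follow from boundedness and covariances alone.

\subsection{Contribution}
For independent uniform activations and inconsistent measurements, we prove that the error at each node behaves like a sequence of fair signs under every \emph{admissible} array of weights, that is, every bounded deterministic array whose columns tend to zero (Theorem~\ref{thm:main}). The class of convergent admissible averages is thus the same for all connected networks, all gains in $(0,1)$, all nodes and both clocks. We deduce a necessary and sufficient form of the theorem of~\cite{RFTI}, with an explicit series test for nondecreasing sampling times and the exact order of convergence for distinct ones. We also show that no choice of deterministic weights of size $O(k^{-1/2})$ improves the order attained by the algorithm.

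The main new step is the lower bound. We write the law of the activations as a mixture of laws indexed by sign sequences, in such a way that under each of them the mean state responds \emph{exactly linearly} to the signs. The mixture is a variant of the Riesz products used for Sidon sets, with coefficients chosen by feedback. The construction works for any bounded random affine dynamics that contracts in the mean (Theorem~\ref{thm:general}). The constants we obtain depend on the network, and we do not optimize them.

\subsection{Organization of the paper}
Section~\ref{sect:problem} recalls the estimation problem, and Section~\ref{sect:results} contains the algorithm and the statements. The proofs are in Section~\ref{sect:analysis}, first for general affine dynamics and then for localization. Section~\ref{sect:conclusion} mentions some open questions.

\section{The problem of relative localization}\label{sect:problem}
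Let $\G=(\V,\E)$ be a connected simple graph with $N\ge2$ nodes and a fixed orientation of its edges. Write $\e_u$ for the canonical basis vectors of $\R^\V$ and $\1$ for their sum. For $e=(u,v)\in\E$ put $a_e=\e_u-\e_v$. Let $A$ be the matrix with rows $a_e^\top$, and let $L=A^\top A$ be the Laplacian. The measurements are $b=A\bar x+\eta$, where $\bar x$ is unknown and $\eta$ is noise. The least-squares estimate of minimum norm is
$$x^\star=L^\dag A^\top b,$$
where $\dag$ denotes the pseudo-inverse~\cite{BH}. It satisfies $\1^\top x^\star=0$, and its residual
$$r=b-Ax^\star$$
satisfies $\sum_e r_ea_e=0$.

We call the measurements \emph{inconsistent} if $r\ne0$. This happens with probability one when $\G$ contains a cycle and $\eta$ has a density. Conversely, $r\neq0$ forces a cycle, and so $N\ge3$. From now on $b$ is fixed, and all randomness comes from the algorithm.

\section{Algorithm description and main results}\label{sect:results}
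Fix a gain $\gamma\in(0,1)$, and let the edges $\theta(0),\theta(1),\dots$ be independent and uniform on $\E$. The algorithm of~\cite{ECC,RFTI} is
\begin{equation}\label{eq:dyn}
x(k+1)=x(k)+\gamma\big(b_{\theta(k)}-a_{\theta(k)}^\top x(k)\big)a_{\theta(k)},\qquad x(0)=0.
\end{equation}
A node $u$ can index its estimates in two ways.
\begin{itemize}
\item Its \emph{global record} is $z_n=x_u(n)$.
\item Its \emph{local record} has $z_0=0$, and $z_n$ is the value of $x_u$ just after the $n$-th update involving $u$. This record requires no common clock.
\end{itemize}
If $\kappa_u(k)$ is the number of updates of $u$ before time $k$, the output of the algorithm is the mean $\widetilde x_u(k)$ of the terms $z_1,\dots,z_{\kappa_u(k)}$ of the local record.

A deterministic real array $W=(w_{kn})_{k\ge1,\,n\ge0}$ is \emph{admissible} if each row has finitely many nonzero entries and
$$\sup_{k,n}|w_{kn}|<\infty,\qquad \lim_{k\to\infty}w_{kn}=0\quad\text{for every }n.$$
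The rows need not be nonnegative or sum to one, so the weights may include a normalization that measures a rate. For a real sequence $s$ define
$$W_k(s)=\sum_{n\ge0}w_{kn}s_n,\qquad \|s\|_W=\limsup_{k\to\infty}|W_k(s)|.$$
Throughout, $\eps=(\eps_n)_{n\in\Z}$ is a sequence of independent fair signs $\pm1$. By Kolmogorov's zero-one law, $\|\eps\|_W$ is almost surely equal to a constant $\Lambda(W)\in[0,\infty]$.

\begin{teo}[Two-sided ergodic theorem]\label{thm:main}
Consider~\eqref{eq:dyn} with $r\ne0$. There are constants $0<\alpha\le\beta<\infty$, depending only on $\G$, $\gamma$ and $b$, with the following property. For every node $u$, either record $z$ of $u$, and every admissible $W$, with probability one
\begin{equation}\label{eq:main}
\alpha\,\Lambda(W)\;\le\;\limsup_{k\to\infty}\Big|\sum_{n\ge0}w_{kn}(z_n-x_u^\star)\Big|\;\le\;\beta\,\Lambda(W),
\end{equation}
and the upper limit is almost surely constant. If instead $r=0$, this upper limit is almost surely zero for every admissible $W$.
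\end{teo}

The first consequence is the exact form of~\cite[Theorem~3]{RFTI}. Given a sequence $\{n_\ell\}_{\ell\ge1}$ and $t\in(0,1)$, let $\nu_j(t)$ be the smallest number of distinct integers that account for at least $t2^j$ of the $2^j$ terms $n_\ell$ with $2^j<\ell\le2^{j+1}$.

\begin{corollary}[Sampling sequences]\label{cor:sampling}
Let $r\ne0$, and let $\{n_\ell\}$ be a deterministic sequence of nonnegative integers in which each integer has asymptotic frequency zero.
\begin{enumerate}
\item We have $\frac1k\sum_{\ell=1}^kx(n_\ell)\to x^\star$ almost surely if and only if $\frac1k\sum_{\ell=1}^k\eps_{n_\ell}\to0$ almost surely. Otherwise, with probability one, convergence to $x_u^\star$ fails at every node $u$.
\item If $\{n_\ell\}$ is nondecreasing, these conditions are equivalent to
\begin{equation}\label{eq:test}
\sum_{j\ge0}2^{-\nu_j(t)}<\infty\qquad\text{for every }t\in(0,1).
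\end{equation}
\item If the $n_\ell$ are distinct, in any order, then for every $u$, almost surely,
$$\alpha\le\limsup_{k\to\infty}\sqrt{\frac{k}{2\log\log k}}\;\Big|\frac1k\sum_{\ell=1}^kx_u(n_\ell)-x_u^\star\Big|\le\beta.$$
\end{enumerate}
The same statements hold for the local records.
\end{corollary}

For example, let $n_\ell=\lfloor\log\ell\,(\log\log\ell)^a\rfloor$ for $\ell\ge3$, with $a>0$ and $n_1=n_2=0$. The $j$-th dyadic block contains $O((\log j)^a)$ distinct times, each repeated $O(2^j(\log j)^{-a})$ times. Hence $C^{-1}t(\log j)^a\le\nu_j(t)\le Ct(\log j)^a+1$ for large $j$, with $C$ independent of $t$. For inconsistent measurements, the ergodic means therefore converge to $x^\star$ almost surely if and only if $a>1$, although $n_\ell\to\infty$ for every $a>0$.

The second consequence gives the rate of the algorithm, and shows that reweighting cannot improve its order, even with negative weights.

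\begin{corollary}[Optimal almost sure rate]\label{cor:rate}
Let $r\ne0$ and $\psi(k)=\sqrt{k/(2\log\log k)}$. For every node $u$, almost surely,
$$\alpha\le\limsup_{k\to\infty}\psi(\kappa_u(k))\,|\widetilde x_u(k)-x_u^\star|\le\beta.$$
Moreover, let $w_{kn}$, $0\le n\le k$, be deterministic real weights with $\sum_nw_{kn}=1$ and $\max_n|w_{kn}|=O(k^{-1/2})$. Then for either record of $u$, almost surely,
$$\limsup_{k\to\infty}\psi(k)\Big|\sum_{n=0}^kw_{kn}z_n-x_u^\star\Big|\ge\alpha.$$
\end{corollary}

The third concerns nodes that average only their most recent estimates.

\begin{corollary}[Sliding windows]\label{cor:window}
Let $r\ne0$, let $z$ be either record of $u$, and consider the mean of $z_{k-h_k+1},\dots,z_k$ for deterministic integers $1\le h_k\le k$. If $h_k/\log k\to\infty$, this mean tends to $x_u^\star$ almost surely. If $h_k=\lceil C\log k\rceil$ for large $k$, with any $C>0$, then almost surely it does not.
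\end{corollary}

We derive Theorem~\ref{thm:main} from a result on general affine dynamics. Let $H$ be a finite-dimensional Euclidean space, and let $(\omega_n)_{n\in\Z}$ be i.i.d.\ in a countable set $\Omega$, with probabilities $p_\omega>0$. Let $\Phi_\omega:H\to H$ be affine maps with linear parts $P_\omega$, and consider
\begin{equation}\label{eq:affine}
X_{n+1}=\Phi_{\omega_n}(X_n).
\end{equation}
We make two assumptions.
\begin{itemize}
\item[(A1)] $\sup_\omega\|P_\omega\|<\infty$, and there is a nonempty compact set $K$ with $\Phi_\omega(K)\subseteq K$ for all $\omega$.
\item[(A2)] $\Exp\|P_{\omega_{n-1}}\cdots P_{\omega_0}\|\le C\rho^n$ for all $n$, with $C<\infty$ and $\rho<1$.
\end{itemize}
As recalled below, \eqref{eq:affine} then has a stationary solution $(Y_n)_{n\in\Z}$ in $K$. We denote its mean by $\mu$.

For uniformly bounded random sequences $U,V$ indexed by $\Z$, write $U\preceq V$ if
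$$\Exp\Psi\big((U_n)_{n\in I}\big)\le\Exp\Psi\big((V_n)_{n\in I}\big)$$
for every finite $I\subset\Z$ and every convex $\Psi:\R^I\to\R$. For an absolutely summable sequence $h$, put $(h*U)_n=\sum_jh_jU_{n-j}$ and $\widehat h(\lambda)=\sum_jh_j\lambda^j$.

\begin{teo}[Comparison with coin tossing]\label{thm:general}
Assume (A1) and (A2). Let $c\in H$ and $Z_n=c^\top(Y_n-\mu)$, and suppose that $Z_0$ is not almost surely zero. Then there are constants $0<\alpha\le\beta<\infty$ and a real monic polynomial $\widehat\chi$, with coefficient sequence $\chi$ and with no roots off the unit circle, such that
\begin{equation}\label{eq:sandwich}
\alpha\,\chi*\eps\;\preceq\;Z\;\preceq\;\beta\,\chi*\eps.
\end{equation}
For every admissible $W$ and every, possibly random, $X_0\in K$, the quantities $\|c^\top(X-\mu)\|_W$ and $\|\chi*\eps\|_W$ are almost surely constant, and
\begin{equation}\label{eq:transfer}
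\alpha\|\chi*\eps\|_W\le\|c^\top(X-\mu)\|_W\le\beta\|\chi*\eps\|_W .
\end{equation}
\end{teo}

For localization we shall prove that $\widehat\chi=1$. Theorem~\ref{thm:general} also covers the other two models of~\cite{RFTI2}, for which we do not determine $\chi$. The PageRank updates preserve the simplex, and their linear parts are strict $\ell^1$ contractions. The opinion updates preserve a cube. Their linear parts are nonnegative, with Schur stable mean under the assumption of~\cite[Theorem~4]{RFTI2}, and summing the entries of the product gives (A2).

\section{Ergodicity analysis}\label{sect:analysis}
We first work with~\eqref{eq:affine} under (A1) and (A2). Let $D$ be the diameter of $K$. Following the backward construction of~\cite{DF}, set
$$Y_n=\lim_{j\to\infty}\Phi_{\omega_{n-1}}\circ\cdots\circ\Phi_{\omega_{n-j}}(y),\qquad y\in K.$$
Consecutive terms differ by at most $D\|P_{\omega_{n-1}}\cdots P_{\omega_{n-j}}\|$. By (A2) the limit exists almost surely, does not depend on $y$, and is a stationary solution of~\eqref{eq:affine}. Any trajectory started in $K$ satisfies
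\begin{equation}\label{eq:couple}
\Exp\|X_n-Y_n\|\le DC\rho^n,\qquad\text{so}\qquad\sum_{n\ge0}\|X_n-Y_n\|<\infty\quad\text{a.s.}
\end{equation}
In particular, the law $\pi$ of $Y_0$ is the only invariant law on $K$. Let $\Su$ be its support. Invariance and $p_\omega>0$ give $\Phi_\omega(\Su)\subseteq\Su$ for all $\omega$.

Put $\bar P=\sum_\omega p_\omega P_\omega$, so that $\|\bar P^n\|\le C\rho^n$. Define the innovation and its covariances by
$$\zeta(\omega,y)=\Phi_\omega(y)-\sum_{\omega'}p_{\omega'}\Phi_{\omega'}(y),\qquad
G(y)=\sum_\omega p_\omega\zeta(\omega,y)\zeta(\omega,y)^\top,\qquad\Gamma=\int G\,d\pi.$$
Then $\|\zeta(\omega,y)\|\le D$ for $y\in K$. Since the mean map fixes $\mu$,
\begin{equation}\label{eq:innov}
\Phi_\omega(y)-\mu=\bar P(y-\mu)+\zeta(\omega,y).
\end{equation}
If $\Gamma g=0$, then $\sum_\omega p_\omega\int(g^\top\zeta(\omega,y))^2\,d\pi(y)=0$. By continuity in $y$, it follows that
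\begin{equation}\label{eq:range}
\zeta(\omega,y)\in\ran\Gamma\qquad\text{for all }\omega\in\Omega,\ y\in\Su.
\end{equation}
For $v\in H$, let $h^v$ be the impulse response of the mean dynamics: $h^v_j=c^\top\bar P^{j-1}v$ for $j\ge1$, and $h_j^v=0$ for $j\le0$. Thus
\begin{equation}\label{eq:hhat}
\widehat h^v(\lambda)=\lambda\,v^\top(I-\lambda\bar P^\top)^{-1}c\qquad(|\lambda|=1).
\end{equation}

We need two rules for the order $\preceq$. The first is essentially~\cite[Lemma~10]{Pisier}.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item If $U$ is a martingale difference sequence with $|U_n|\le1$, then $U\preceq\eps$.
\item Let $U^1,\dots,U^d$ be bounded sequences on one probability space, and let $V$ be bounded and stationary. Suppose that $U^i\preceq V$ and $-U^i\preceq V$ for each $i$. If $q^1,\dots,q^d$ are real sequences with $0<M=\sum_{i,j}|q^i_j|<\infty$, then $\sum_iq^i*U^i\preceq MV$.
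\end{enumerate}
\end{lemma}
\begin{proof}
Take i.i.d.\ variables $t_n$, uniform on $[-1,1]$ and independent of $U$. Put $s_n=1$ if $t_n\le U_n$, and $s_n=-1$ otherwise. Given $(U_j,t_j)_{j<n}$, the sign $s_n$ has mean zero, so $s$ has the law of $\eps$. Since $\Exp[s_n\mid U]=U_n$, Jensen's inequality proves the first claim.

For the second, $\sum_iq^i*U^i$ is a convex combination, with coefficients $|q^i_j|/M$, of the sequences $(\pm MU^i_{n-j})_n$. Each of these is dominated by a shift of $MV$, which has the law of $MV$. The claim follows from the convexity of $\Psi$.
\end{proof}

The next lemma is the core of the lower bound.

\begin{lemma}[Exact linear response]\label{lem:response}
Suppose $\Gamma\ne0$. There is $\delta>0$ such that $\delta\,h^v*\eps\preceq Z$ for every unit vector $v\in\ran\Gamma$.
\end{lemma}
\begin{proof}
Inequalities between symmetric matrices are meant in the semidefinite order. Let $T$ be the transition operator of~\eqref{eq:affine}. By (A1), $G$ is Lipschitz on $K$, so~\eqref{eq:couple} gives $T^mG\to\Gamma$ uniformly on $K$. For $y\in\Su$, the range of $T^mG(y)$ is contained in that of $\Gamma$, by~\eqref{eq:range}. We can therefore fix $m$ such that
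$$T^mG(y)\ge\tfrac12\Gamma\qquad\text{for all }y\in\Su.$$
Set $\delta=(2^{m+2}D\|\Gamma^\dag\|)^{-1}$.

\emph{Step 1: a law for each sign sequence.} For each deterministic $s\in\{-1,1\}^{\Z_{\ge0}}$ we define a law $\P^s$ of $(Y_0,\omega_0,\omega_1,\dots)$. Draw $Y_0$ from $\pi$. Given the past, draw $\omega_n=\omega$ with probability
\begin{equation}\label{eq:tilt}
p_\omega\big(1+s_n\,g_n^\top\zeta(\omega,Y_n)\big),
\end{equation}
and set $Y_{n+1}=\Phi_{\omega_n}(Y_n)$. The vectors $g_n$ are defined recursively by
$$\Gamma_n=\Exp^sG(Y_n),\qquad g_n=\delta\,\Gamma_n^\dag v.$$
We claim that $g_n$ is a function of $s_0,\dots,s_{n-1}$ only, and that
\begin{equation}\label{eq:gain}
\|g_n\|\le\frac1{2D},\qquad\Gamma_ng_n=\delta v.
\end{equation}
Suppose that this holds at all times before $n$. At those times, the numbers~\eqref{eq:tilt} sum to one and are at least $p_\omega/2$. Hence the law of $Y_n$ is well defined, is carried by $\Su$, and depends only on $s_0,\dots,s_{n-1}$. Each transition so far dominates $T/2$, and $G\ge0$. If $n<m$, the invariance of $\pi$ gives $\Gamma_n\ge2^{-n}\Gamma$. If $n\ge m$, then
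$$\Gamma_n\ge2^{-m}\,\Exp^s\big[T^mG(Y_{n-m})\big]\ge2^{-m-1}\Gamma.$$
In both cases, \eqref{eq:range} shows that $\Gamma_n$ and $\Gamma$ have the same range, and $\|\Gamma_n^\dag\|\le2^{m+1}\|\Gamma^\dag\|$. This proves the claim at time $n$.

\emph{Step 2: the mean is linear in the signs.} By~\eqref{eq:tilt} and~\eqref{eq:gain},
$$\Exp^s\zeta(\omega_n,Y_n)=s_n\,\Exp^s[G(Y_n)]\,g_n=\delta s_nv.$$
Thus~\eqref{eq:innov} gives $\Exp^sY_{n+1}-\mu=\bar P(\Exp^sY_n-\mu)+\delta s_nv$. As $\Exp^sY_0=\mu$,
\begin{equation}\label{eq:linear}
\Exp^sZ_n=\delta\sum_{j=1}^nh^v_js_{n-j}.
\end{equation}

\emph{Step 3: the mixture is the original law.} With respect to its original law, the vector $(Y_0,\omega_0,\dots,\omega_{J-1})$ has under $\P^s$ the density
$$\prod_{n=0}^{J-1}\big(1+s_n\,g_n^\top\zeta(\omega_n,Y_n)\big).$$
In this expression $Y_n$ is a function of $Y_0,\omega_0,\dots,\omega_{n-1}$ that does not involve $s$, and $g_n$ involves only signs with index less than $n$. Averaging over $s_{J-1}$, then over $s_{J-2}$, and so on, reduces the product to $1$. Hence the average of the laws $\P^s$ over independent fair signs $s$ is the original law.

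Now let $I$ be finite and $\Psi$ convex, and take $i$ so large that $n+i\ge0$ for all $n\in I$. Stationarity, Step~3, Jensen's inequality under $\P^s$, and~\eqref{eq:linear} give
$$\Exp\Psi\big((Z_n)_{n\in I}\big)=\Exp\Psi\big((Z_{n+i})_{n\in I}\big)\ge\Exp\Psi\Big(\Big(\delta\sum_{j=1}^{n+i}h^v_j\eps_{n-j}\Big)_{n\in I}\Big),$$
where we have shifted the indices of the signs by $i$. As $i\to\infty$, the sums converge uniformly to $(h^v*\eps)_n$, and the lemma follows.
\end{proof}

To pass from expectations to almost sure statements, we use the Khinchin--Kahane inequality~\cite{LO}: for finitely many vectors $y_n$ in any normed space,
\begin{equation}\label{eq:KK}
\Exp\Big\|\sum_n\eps_ny_n\Big\|^2\le2\Big(\Exp\Big\|\sum_n\eps_ny_n\Big\|\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:limsup}
Suppose that $\alpha\,\chi*\eps\preceq U\preceq\beta\,\chi*\eps$, where $\chi$ has finite support and $0<\alpha\le\beta$. If $W$ is admissible and $\|U\|_W$ is almost surely constant, then this constant equals
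$$\lim_{J\to\infty}\Exp\sup_{k\ge J}|W_k(U)|.$$
\end{lemma}
\begin{proof}
If the constant is infinite, so is every supremum. Otherwise $M=\sup_k|W_k(U)|$ is finite almost surely, and by dominated convergence it suffices to prove $\Exp M<\infty$. The function $M_i(s)=\max_{k\le i}|W_k(s)|$ and its square are convex and involve finitely many coordinates. By the hypothesis and~\eqref{eq:KK},
$$\Exp M_i(U)^2\le2\beta^2\big(\Exp M_i(\chi*\eps)\big)^2\le2(\beta/\alpha)^2\big(\Exp M_i(U)\big)^2.$$
The Paley--Zygmund inequality gives $\P[M\ge\frac12\Exp M_i(U)]\ge\alpha^2/(8\beta^2)$ for every $i$. Since $M$ is finite, the numbers $\Exp M_i(U)$ are bounded. Monotone convergence gives $\Exp M<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $v_1,\dots,v_d$ be an orthonormal basis of $\ran\Gamma$. Put $h^i=h^{v_i}$ and $\zeta^i_n=v_i^\top\zeta(\omega_n,Y_n)$. Each $\zeta^i$ is a martingale difference sequence bounded by $D$. Iterating~\eqref{eq:innov} and using~\eqref{eq:range}, we find
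$$Z=\sum_{i=1}^dh^i*\zeta^i .$$
Since $Z\ne0$, we have $d\ge1$ and some $h^i$ is nonzero.

The $\widehat h^i$ are real rational functions without poles on the unit circle. Let $\widehat\chi$ be the monic polynomial whose roots are their common zeros on that circle, each with the least multiplicity that it has in any $\widehat h^i$. This polynomial is real. The quotients $\widehat\sigma^i=\widehat h^i/\widehat\chi$ have no pole and no common zero on the circle, so we can define there
$$\widehat q^{\,i}=\overline{\widehat\sigma^i}\Big/\sum_{j=1}^d|\widehat\sigma^j|^2 .$$
The functions $\widehat\sigma^i$ and $\widehat q^{\,i}$ are smooth on the circle and take conjugate values at conjugate points. Their Fourier coefficient sequences $\sigma^i$ and $q^i$ are therefore real and absolutely summable. By construction,
$$Z=\sum_i\sigma^i*(\chi*\zeta^i),\qquad\chi*\eps=\sum_iq^i*(h^i*\eps).$$

The first part of Lemma~\ref{lem:rules} gives $\pm\zeta^i\preceq D\eps$. Since $\chi$ has finite support, it follows that $\pm\chi*\zeta^i\preceq D\,\chi*\eps$. The second part then gives the upper bound in~\eqref{eq:sandwich}, with $\beta=D\sum_i\|\sigma^i\|_1$. Lemma~\ref{lem:response} and the symmetry of $\eps$ give $\pm\delta\,h^i*\eps\preceq Z$. The second part of Lemma~\ref{lem:rules} now gives the lower bound, with $\alpha=\delta/\sum_i\|q^i\|_1$. Comparing variances shows that $\alpha\le\beta$.

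Let $W$ be admissible. By dominated convergence, $\|s\|_W$ does not change when an absolutely summable sequence is added to $(s_n)_{n\ge0}$. Hence~\eqref{eq:couple} gives $\|c^\top(X-\mu)\|_W=\|Z\|_W$ almost surely. The same argument applies to a trajectory started from a fixed point of $K$ at any time $j$. So, for every $j$, $\|Z\|_W$ agrees almost surely with a function of $(\omega_n)_{n\ge j}$, and it is constant by the zero-one law. Likewise $\|\chi*\eps\|_W$ is constant.

Finally, apply~\eqref{eq:sandwich} to $\max_{J\le k\le i}|W_k(\cdot)|$, and let $i\to\infty$ and then $J\to\infty$. Lemma~\ref{lem:limsup}, used for $Z$ and for $\chi*\eps$, gives~\eqref{eq:transfer}.
\end{proof}

We return to the localization algorithm. The error $\xi(k)=x(k)-x^\star$ lies in $H=\1^\perp$ and satisfies $\xi(k+1)=\Phi_{\theta(k)}(\xi(k))$, where
$$\Phi_e(y)=Q_ey+\gamma r_ea_e,\qquad Q_e=I-\gamma a_ea_e^\top .$$
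Fix a node $u$ and put $c=\e_u-\1/N$, so that $c^\top y=y_u$ on $H$. Both records can be written as $z_n-x^\star_u=c^\top X_n$, with $X$ as in~\eqref{eq:affine}.

For the global record, take $\Omega=\E$, $\omega_n=\theta(n)$ and $X_n=\xi(n)$.

For the local record, let $\tau_1<\tau_2<\cdots$ be the times $k$ at which $\theta(k)$ is incident to $u$, and take
$$X_n=\xi(\tau_{n+1}),\qquad\omega_n=\big(\theta(\tau_{n+1}),\dots,\theta(\tau_{n+2}-1)\big).$$
Since $x_u$ does not change between updates of $u$, we have $c^\top X_n=z_n-x^\star_u$. The words $\omega_n$ are i.i.d. They range over all $(e,f_1,\dots,f_j)$, $j\ge0$, in which $e$ is incident to $u$ and no $f_i$ is. Such a word has probability $|\E|^{-j-1}$ and acts by the map $\Phi_{f_j}\circ\cdots\circ\Phi_{f_1}\circ\Phi_e$.

The boundedness needed for (A1) is a case of a general fact about relaxed projections~\cite{Meshulam,BT}. We include a direct proof, based on a Lyapunov function of a kind used in consensus theory; compare~\cite{HT}.

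\begin{lemma}\label{lem:assumptions}
Both systems satisfy (A1) and (A2). They have the same invariant law $\pi$, and its mean is zero.
\end{lemma}
\begin{proof}
Fix any edges $\theta(0),\dots,\theta(k-1)$ and any node $w$. Define $\phi(k)=\e_w$ and $\phi(j)=Q_{\theta(j)}\phi(j+1)$. These are probability vectors, and
$$\xi_w(k)=\phi(0)^\top\xi(0)+\gamma\sum_{j=0}^{k-1}r_{\theta(j)}\,a_{\theta(j)}^\top\phi(j+1).$$
Let $F(\phi)$ be the sum of $|\phi_v-\phi_{v'}|$ over all unordered pairs of nodes. The matrix $Q_e$ multiplies the difference across $e$ by $1-2\gamma$. By convexity, it does not increase the sum of the distances from the two entries on $e$ to any third entry. With $\gamma_0=\min\{\gamma,1-\gamma\}$, this gives
$$F(Q_e\phi)\le F(\phi)-2\gamma_0|a_e^\top\phi|.$$
As $F(\e_w)=N-1$, summing over $j$ yields
$$|\xi_w(k)|\le\|\xi(0)\|_\infty+\frac{\gamma(N-1)}{2\gamma_0}\|r\|_\infty.$$
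The closure $K$ of the set of states reachable from $\xi(0)$ is thus compact and invariant under every $\Phi_e$. Moreover,
\begin{equation}\label{eq:energy}
\|Q_ey\|^2=\|y\|^2-2\gamma(1-\gamma)(a_e^\top y)^2,
\end{equation}
so $\|P_\omega\|\le1$. This proves (A1).

Suppose that $y\in H$ satisfies $\|P_\omega y\|=\|y\|$ for all $\omega$. In the global case, \eqref{eq:energy} gives $a_e^\top y=0$ for all edges. In the local case, the words $(e)$ give this for the edges incident to $u$, and the words $(e,f)$ then give it for the others. By connectedness, $y=0$. Compactness of the unit sphere yields $\rho<1$ with $\sum_\omega p_\omega\|P_\omega y\|^2\le\rho^2\|y\|^2$ on $H$. Iterating, and summing over an orthonormal basis of $H$, we obtain (A2) with $C=\sqrt{N-1}$.

Let $\pi$ be the invariant law of the global system. Since $\sum_er_ea_e=0$, its mean satisfies $\mu=(I-\gamma L/|\E|)\mu$, and so $\mu=0$. Split the global transition kernel as $T_1+T_0$, according to whether the selected edge is incident to $u$ or not. The local kernel is $T_1\sum_{j\ge0}T_0^j$. The kernel $T_0$ has constant mass less than one, and $\pi T_1=\pi-\pi T_0$. Hence the sum $\pi T_1\sum_jT_0^j$ telescopes to $\pi$, and $\pi$ is invariant for the local system too.
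\end{proof}

It remains to show that the filter $\chi$ is trivial at every node, including nodes that lie on no cycle.

\begin{lemma}\label{lem:nondeg}
If $r\ne0$, the affine hull of $\Su$ is $H$. For both systems, $Z_0$ is not almost surely zero, and the polynomial constructed in the proof of Theorem~\ref{thm:general} is $\widehat\chi=1$.
\end{lemma}
\begin{proof}
The affine hull $H_0$ of $\Su$ contains the mean $0$, so it is a linear subspace. It is invariant under every $\Phi_e$. Choose $e$ with $r_e\ne0$. Then $\Phi_e(0)=\gamma r_ea_e$ shows that $a_e\in H_0$. If $a_e\in H_0$ and $f\ne e$ shares a node with $e$, then $a_f^\top a_e=\pm1$ and
$$\Phi_f(a_e)-\Phi_f(0)-a_e=-\gamma(a_f^\top a_e)a_f,$$
so $a_f\in H_0$. By connectedness, $H_0=H$. Since $c$ is a nonzero vector of $H$, $Z_0$ is not almost surely zero.

Suppose that $\widehat\chi$ has a root $\lambda$, so that $|\lambda|=1$. Let $g=(I-\lambda\bar P^\top)^{-1}c$, a nonzero vector in the complexification of $H$. By~\eqref{eq:hhat}, $v^\top g=0$ for all $v\in\ran\Gamma$. By~\eqref{eq:range}, the affine function $y\mapsto g^\top\zeta(\omega,y)$ vanishes on $\Su$, and hence on $H$. Its linear part is then zero, which means that
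\begin{equation}\label{eq:rigid}
P_\omega^\top g=\bar P^\top g\qquad\text{for every }\omega.
\end{equation}
We show that this forces $g=0$. For distinct edges $e,f$, the vectors $a_e,a_f$ are linearly independent. Therefore $Q_eg=Q_fg$ implies $a_e^\top g=a_f^\top g=0$. In the global case this applies to all pairs of edges, and $g=0$.

In the local case, fix an edge $e$ incident to $u$. For $f$ not incident to $u$, apply~\eqref{eq:rigid} to the words $(e,f)$ and $(e)$. We get $Q_eQ_fg=Q_eg$, that is, $(a_f^\top g)Q_ea_f=0$. By linear independence $Q_ea_f\ne0$, so $a_f^\top g=0$.

If $u$ has degree at least two, comparing the one-letter words shows that $a_{e'}^\top g=0$ also for every edge $e'$ incident to $u$. Hence $g=0$.

If $u$ has degree one, the graph without $u$ is connected, so $g=tc$ for some complex $t$. By~\eqref{eq:rigid}, $\bar P^\top g=Q_eg$, and therefore
$$c=g-\lambda Q_eg=(1-\lambda)t\,c+\lambda\gamma t\,(a_e^\top c)\,a_e .$$
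Here $a_e^\top c=\pm1$, and $c$ and $a_e$ are linearly independent because $N\ge3$. Thus $t=0$, and again $g=0$. This contradiction shows that $\widehat\chi$ has no roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r\ne0$, Lemmas~\ref{lem:assumptions} and~\ref{lem:nondeg} show that Theorem~\ref{thm:general} applies with $\mu=0$ and $\chi*\eps=\eps$. Then~\eqref{eq:transfer} is~\eqref{eq:main}. We take the smallest $\alpha$ and the largest $\beta$ over the $2N$ records. If $r=0$, every $\Phi_e$ fixes $0$, so $Y=0$. By~\eqref{eq:couple}, the errors $z_n-x_u^\star$ are then absolutely summable almost surely, and the upper limit vanishes.
\end{proof}

By Theorem~\ref{thm:main}, the corollaries reduce to statements about coin tosses. We prove these by classical blocking arguments.

\begin{proof}[Proof of Corollary~\ref{cor:sampling}]
The array $w_{kn}=k^{-1}|\{\ell\le k:n_\ell=n\}|$ is admissible, which gives the first claim. If the $n_\ell$ are distinct, the $\eps_{n_\ell}$ are independent. The array $(\psi(k)w_{kn})_{k\ge3}$, with $\psi$ as in Corollary~\ref{cor:rate}, is then admissible and has $\Lambda=1$ by Khinchin's law of the iterated logarithm. This gives the third claim.

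For the second, let $\{n_\ell\}$ be nondecreasing and put $S_k=\sum_{\ell\le k}\eps_{n_\ell}$. Let $m_j(n)$ be the multiplicity of the time $n$ in the block $2^j<\ell\le2^{j+1}$, and let
$$\Delta_j=S_{2^{j+1}}-S_{2^j}=\sum_nm_j(n)\eps_n.$$

Suppose that $S_k/k\to0$ almost surely, so that $\Delta_j/2^j\to0$. Then all but finitely many blocks contain at least two distinct times. By monotonicity, for large $j$ the $\Delta_j$ with indices of the same parity involve disjoint sets of signs, and so are independent. The second Borel--Cantelli lemma gives $\sum_j\P[\Delta_j\ge t2^j]<\infty$ for each $t\in(0,1)$. The event $\Delta_j\ge t2^j$ occurs if the $\nu_j(t)$ times of largest multiplicity have sign $+1$ and the remaining sum is nonnegative. Its probability is therefore at least $2^{-\nu_j(t)-1}$, which proves~\eqref{eq:test}.

Conversely, assume~\eqref{eq:test} and fix $t$. Keeping only the times of largest multiplicity shows that $\nu_j(t/q)\le\lceil\nu_j(t)/q\rceil$ for every integer $q\ge1$. Hence
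\begin{equation}\label{eq:selfimprove}
\sum_j2^{-\nu_j(t)/q}<\infty\qquad\text{for every integer }q\ge1.
\end{equation}
Let $j$ be so large that $\nu=\nu_j(t)\ge2$, and call the $\nu-1$ times of largest multiplicity heavy. Their total multiplicity is less than $t2^j$. Every other time thus has $m_j(n)\le t2^j/(\nu-1)$, and the sum of $m_j(n)^2$ over these light times is at most $t4^j/(\nu-1)$.

For $k$ in the block, the contribution of the light times to $S_k-S_{2^j}$ lies between two consecutive partial sums of $\sum_{n\text{ light}}m_j(n)\eps_n$. The maximal form of Hoeffding's inequality gives
$$\P\Big[\max_{2^j<k\le2^{j+1}}|S_k-S_{2^j}|>2t2^j\Big]\le2\exp\Big(-\frac{t(\nu_j(t)-1)}2\Big).$$
These bounds are summable by~\eqref{eq:selfimprove}. The first Borel--Cantelli lemma and summation over the blocks give $\limsup_k|S_k|/k\le4t$ almost surely. Since $t$ is arbitrary, $S_k/k\to0$.
\end{proof}

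\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The first claim is the third part of Corollary~\ref{cor:sampling} for the local record and $n_\ell=\ell$, because $\kappa_u(k)$ runs through all positive integers.

For the second, the array $W'=(\psi(k)w_{kn})_{k\ge3}$ is admissible, and it suffices to prove $\Lambda(W')\ge1$. We may assume $\Lambda(W')<\infty$. Lemma~\ref{lem:limsup} and~\eqref{eq:KK} then give $\sum_nw_{kn}^2=O(\psi(k)^{-2})$. Put $k_j=j!$, $I_1=\{0,1\}$, and $I_j=\{k_{j-1}+1,\dots,k_j\}$ for $j\ge2$. Since $\log\log k_j\sim\log j$, the Cauchy--Schwarz inequality gives
$$\Big|\sum_{n\le k_{j-1}}w_{k_jn}\Big|=O\Big(\sqrt{\frac{\log j}{j}}\Big),\qquad\text{so}\qquad\bar w_j:=\sum_{n\in I_j}w_{k_jn}\to1 .$$

Let $\bar\eps_j$ be the mean of $\eps$ over $I_j$. Form $\eps'$ by permuting $\eps$ uniformly at random within each $I_j$ and multiplying that block by a fair sign $s_j$, all choices being independent. Then $\eps'$ has the law of $\eps$, and
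$$\Exp\big[s_jW'_{k_j}(\eps')\mid\eps\big]=\psi(k_j)\,\bar w_j\,\bar\eps_j .$$
Consequently, for every $J\ge3$,
$$\Exp\sup_{k\ge k_J}|W'_k(\eps)|\ge\Exp\sup_{j\ge J}\psi(k_j)|\bar w_j\bar\eps_j|.$$
The $\bar\eps_j$ are independent, and $|I_j|\sim k_j$. The normal approximation of binomial tails~\cite[Section~VII.6]{Feller} gives $\P[\psi(k_j)|\bar\eps_j|>t]=j^{-t^2+o(1)}$, which is not summable for $0<t<1$. Hence the last supremum is at least $1$ almost surely. Lemma~\ref{lem:limsup} now gives $\Lambda(W')\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
In both cases the array of window weights is admissible. The mean of $h_k$ signs exceeds $t$ in absolute value with probability at most $2e^{-t^2h_k/2}$. If $h_k/\log k\to\infty$, this is summable for each $t>0$, so $\Lambda=0$.

Now let $h_k=\lceil C\log k\rceil$. For large $j$, the interval $(2^j,2^{j+1}]$ contains at least $C_12^j/j$ disjoint windows, each of length at most $C_2j$, for some constants $C_1>0$ and $C_2\ge1$. Let $t=1/(2C_2)$. As in the proof of Corollary~\ref{cor:sampling}, the signs in each such window have mean at least $t$ with probability at least $2^{-\lceil j/2\rceil-1}$. These events are independent and their probabilities have infinite sum, so $\Lambda\ge t>0$.
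\end{proof}

\section{Concluding remarks}\label{sect:conclusion}
With independent uniform activations and inconsistent measurements, an admissible average recovers the least-squares solution from the gossip trajectory exactly when it averages fair coin tosses to zero. The almost sure rates also agree up to constant factors, and neither fact depends on the availability of a common clock.

Our proof does not give the best dependence of $\alpha$ and $\beta$ on the network; in particular, the factor $2^{-m}$ in Lemma~\ref{lem:response} is likely to be far from optimal. Weights chosen in response to the observed estimates, and activations that are dependent in time, can bias the limit and lie outside Theorem~\ref{thm:main}. Both cases deserve a separate study.

\end{document}
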